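\documentclass[letterpaper,11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.2in]{geometry}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\conv}{\operatorname{conv}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\title{Error Distribution, Subpopulation Risk, and Level Set Entropy of Deep Nets with Bounded Path Variation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let a regression function of $d$ inputs be a ReLU network with total path variation at most $V$ and range in $[-B,B]$, observed $n$ times with sub-Gaussian noise of scale $\sigma$. Put $r^2=V(\sigma+B)\sqrt{(\log 2d)/n}$. There is an estimator whose error exceeds $t$ on a set of design probability at most of order $(r/t)^4\log(et/r)$, simultaneously for all $t\ge r$, whatever the depth, the widths and the design. A mean square bound gives only the exponent two. It follows that the rate $r$ holds in $L_p$ for every $p<4$, and that the mean square error on every subpopulation of probability $\alpha$ is at most of order $r^2\sqrt{\log(e/\alpha)/\alpha}$. The exponent four and the logarithm are both optimal. Least squares does not attain these bounds.
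\end{abstract}

\section{Introduction}

Consider the estimation of a function $f^*$ from i.i.d.\ pairs $(X_i,Y_i)$, $i=1,\ldots,n$. The inputs have an unknown distribution $P$ on $[-1,1]^d$, and $Y_i=f^*(X_i)+\varepsilon_i$, where $E[e^{\lambda\varepsilon_i}\mid X_i]\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$. The target lies in the class $\calF_{L,V,B}$ of ReLU networks with $L$ layers, total path variation at most $V$, and values in $[-B,B]$. For Gaussian noise, Barron and Klusowski \cite[Theorem 2]{BK} prove that least squares over this class satisfies
\begin{equation}\label{eq:BK}
E\|\hat f-f^*\|_2^2\le 2V(\sigma+4B)\sqrt{\frac{2(L\log 2+\log(2d))}{n}},
\end{equation}
where $\|\cdot\|_p$ denotes the $L_p(P)$ norm.

Their bound builds on the complexity estimates of \cite{NTS,GRS}. Extensions to general architectures \cite{Gonon} and to general activations \cite{NN} retain a factor $\sqrt L$. It is removed in \cite{GRS} at the price of a slower rate, and in \cite{Sellke} under conditions on ratios of matrix norms. Small noise is treated in \cite{SST}, and lower bounds for one hidden layer are in \cite{KB17}.

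The resulting risk bounds control an average over the design. Write
\[
r^2=V(\sigma+B)\sqrt{\frac{\log(2d)}{n}} .
\]
Even with $L$ deleted, \eqref{eq:BK} permits an error of constant size on a set of probability of order $r^2$. Such a set contains at least of order $\sqrt n$ observations. We show that least squares does make errors of this kind, and that another estimator in the same class does not. With high probability it satisfies
\begin{equation}\label{eq:intro}
P\{x:|\hat f(x)-f^*(x)|>t\}\le C\Big(\frac rt\Big)^4\log\frac{et}{r}\qquad\text{for all } t\ge r .
\end{equation}
Consequently $E\|\hat f-f^*\|_p^2\le C_p\,r^2$ for every $p<4$. This is \eqref{eq:BK} in a stronger norm and without the depth. For fixed $V,B,\sigma,d$, the third absolute moment of the error is $O(n^{-3/4})$, where \eqref{eq:BK} gives $O(n^{-1/2})$. A second consequence is that on every set of probability $\alpha$ the mean square error obeys the bound appropriate to a sample of size $n\alpha$, up to a factor $\sqrt{\log(e/\alpha)}$. The estimator is not told which sets are of interest.

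These conclusions are sharp. When $n$ is at most a power of $d$ and $L$ exceeds a constant, we determine the minimax value of $E\,P\{|\hat f-f^*|>t\}$ within constant factors, for all $\sigma\ge0$ and all $t$ up to a constant multiple of $\min(B,V)$. For $p<4$ and $\sigma\ge B$, the rate $r$ is already optimal when $d$ is a power of $\log n$. At $p=4$ one logarithm separates our bounds on the fourth moment. The constants are not optimized, and no claim is made about computation.

The estimator makes the sums of the residuals small over a family of test sets. In this it follows the minimum distance method of Yatracos \cite{Yatracos}, the multiscale method of Nemirovski \cite{Nem} and the Dantzig selector \cite{CT}. A change of rate at a critical $p$ is familiar for smoothness classes \cite{Nem,DJKP}; see \cite{DNPPS} for the dependence on the noise level. For kernel classes, \cite{MPW} shows that constrained least squares can be suboptimal under a change of design. Here the design is arbitrary and no wavelet basis is available, so the test sets are level sets of the networks themselves. Their entropy at height $t$ and probability $\pi$ is at most of order $(V/t)^2\log(2d)\log(e/\pi)$. Equating this with $n\pi t^2/\sigma^2$ explains \eqref{eq:intro}.

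Section \ref{sec:deep} defines the classes and constructs the networks needed for the lower bounds. Section \ref{sec:complexity} bounds their Gaussian and Rademacher complexities uniformly in the depth. Section \ref{sec:entropy} contains the main step, the entropy bound for level sets, and derives from it an inequality for the distribution of a network's values. Section \ref{sec:risk} gives the risk bounds, their converses, and adaptation to unknown $V$.

Throughout, $P_n$ is the empirical distribution of the inputs, while $\mathbb P$ and $E$ refer to the training data. The letters $C,c$ denote positive constants that may change from line to line and depend only on their subscripts. Symmetrization, contraction, and the Chernoff and bounded difference inequalities are used in their standard forms \cite{LT,BLM}.

\section{Deep Nets}\label{sec:deep}

As in \cite{BK}, the first input is fixed at $1$ to provide offsets. By the normalization in \cite[Theorem 1]{BK}, the networks with a linear output and path variation at most $V$ are given by
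\[
\calF_{1,V}=V\conv\{\pm x_1,\ldots,\pm x_d\},\qquad
\calF_{L+1,V}=\conv\{\pm f_+ : f\in\calF_{L,V}\}.
\]
We include uniform limits. Each class is convex and symmetric, is bounded by $V$, and contains the constant $V$. Its members are uniformly Lipschitz, so it is compact. From $f=f_+-(-f)_+$ and $(f_+)_+=f_+$ we have $\calF_{1,V}\subset\calF_{2,2V}$, and $\calF_{L,V}\subset\calF_{L+1,V}$ for $L\ge2$. Let $\calF_{\infty,V}$ be the closure of this increasing union, and put $\calG=\calF_{\infty,1}$. The members of $\calF_{L,V}$ that are bounded by $B$ form $\calF_{L,V,B}$.

The rest of this section is used only for lower bounds. Let $v\ge1$ and $u,u'\in\calF_{L,v}$. Three operations cost one layer each.
\begin{enumerate}
\item[(a)] The function $(u+1)_+-(u-1)_+-1$, which clips $u$ to $[-1,1]$, is in $\calF_{L+1,5v}$.
\item[(b)] The function $|u+u'|-1$ is in $\calF_{L+1,5v}$. It equals $uu'$ wherever $|u|\le1$ and $|u'|=1$.
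\item[(c)] Values in $[-1,1]$ at equally spaced points $-1=y_1<\cdots<y_M=1$ are interpolated by some $\psi(y)=\psi(-1)+\sum_{i<M}\beta_i(y-y_i)_+$ with $|\beta_i|\le2(M-1)$. Thus $\psi(u)\in\calF_{L+1,4M^2v}$.
\end{enumerate}
Call a finite set $A$ of inputs \emph{$(L,v)$-free} if every function from $A$ to $[-1,1]$ extends to a member of $\calF_{L,v}$.

\begin{lemma}\label{lem:free}
Let $J\ge1$ be an integer, $d\ge2$ and $1\le m\le3\exp((2d)^J)$. There is a $(J+4,v)$-free set of $m$ points with $v=C_J(1+\sqrt{m/\log d})$.
\end{lemma}

\begin{proof}
If $d$ is bounded in terms of $J$, so is $m$, and (c) applied to one coordinate suffices. Assume from now on that $d$ is large.

We use the classical four-wise independent signs obtained from BCH codes \cite{ABI}. Let $Z_k=\{(\zeta,\zeta^3):\zeta\in\mathbb F_{2^k}\}\subset\mathbb F_2^{2k}$. Four elements of $Z_k$ sum to zero only if they are equal in pairs. Indeed, a nonzero value of $\zeta_1+\zeta_2$ and the value of $\zeta_1^3+\zeta_2^3$ determine $\zeta_1\zeta_2$, and hence $\{\zeta_1,\zeta_2\}$. For a uniformly chosen character $\chi$ of $\mathbb F_2^{2k}$, the sum $\sum_{z\in Z_k}y_z\chi(z)$ therefore has second moment $\sum y_z^2$ and fourth moment at most $3(\sum y_z^2)^2$. By H\"older's inequality its mean absolute value is at least $(3\cdot2^k)^{-1/2}\sum|y_z|$. So for any finite set $A$ and any real array $y$,
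\[
\max_{\tau\in\{\pm1\}^A,\ \chi}\ \sum_{a,z}y_{a,z}\tau(a)\chi(z)
=\max_\chi\sum_a\Big|\sum_zy_{a,z}\chi(z)\Big|\ge(3\cdot2^k)^{-1/2}\sum_{a,z}|y_{a,z}| .
\]
By separation, every function from $A\times Z_k$ to $[-1,1]$ lies in $\sqrt{3\cdot2^k}$ times the convex hull of the products $\tau\chi$. We use this fact in two ways.

For stage $0$, let $|A|=s=\lfloor\frac14\log_2d\rfloor$ and $1\le k_0\le\bar k_0=s$. Embed $A\times Z_{k_0}$ by giving each product $\tau\chi$ its own input coordinate. This takes at most $2^{3s}\le d^{3/4}$ coordinates and yields a $(3,4\cdot2^{k_0/2})$-free set.

For a later stage, embed $Z_k$ in $D$ new coordinates, each encoding at most $\lceil2k/D\rceil$ bits on an equally spaced grid. A character is a product of $D$ signs, each a function of one coordinate, and this product is a function of the average of the signs. Two applications of (c) represent it in $\calF_{3,\Lambda}$ with $\Lambda=256D^22^{4k/D}$. If $A$ is $(L,v)$-free with $L\ge3$ and $v\ge\Lambda$, then (b) shows that $A\times Z_k$ is $(L+1,9\cdot2^{k/2}v)$-free.

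At stage $i$ we use $D_i$ coordinates and an exponent $k_i\le\bar k_i$, where
\[
D_1=\bar k_1=\lfloor d^{1/20}\rfloor,\qquad D_i=\lfloor d/(2J)\rfloor,\quad\bar k_i=\lfloor D_i\bar k_{i-1}/16\rfloor\quad(2\le i\le J+1).
\]
Fewer than $d$ coordinates are used in all. At stage $1$ we have $\Lambda\le4096\,d^{1/10}$, and at stage $i\ge2$ we have $\Lambda\le256\,d^22^{\bar k_{i-1}/4}$. In both cases $\Lambda\le2^{\bar k_{i-1}/2}$ for large $d$. Thus stage $i$ is permitted whenever $k_{i-1}=\bar k_{i-1}$.

Let $R$ be the least positive integer with $s2^R\ge m$. Fill the stages in order until the exponents sum to $R$. This is possible since $\bar k_{J+1}\ge c_Jd^{J+1/20}\ge R$. The resulting set has $s2^R$ points and is $(J+4,4\cdot9^{J+1}2^{R/2})$-free, with $2^R\le\max(2,2m/s)$. Keep $m$ of its points.
\end{proof}

\section{Complexities at Unrestricted Depth}\label{sec:complexity}

The contraction arguments of \cite{GRS,BK} pay at each layer for the choice between the activations $z\mapsto z_+$ and $z\mapsto-z_+$. We attach to each unit an interval containing its values, as in interval arithmetic. Both activations can then be carried out by a single projection.

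\begin{lemma}\label{lem:complexity}
Let $\xi_1,\ldots,\xi_N$ be independent, and either all standard Gaussian or all Rademacher. For any inputs $X_1,\ldots,X_N$ and real weights $c_i$,
\[
E\sup_{g\in\calG}\sum_{i=1}^N\xi_ic_ig(X_i)\le16\sqrt{\log(2d)}\,\Big(\sum_{i=1}^Nc_i^2\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
Take Gaussian $\xi_i$ first, and assume $c_i\ne0$ and $\sum c_i^2=1$. Give triples $(u,a,b)\in\mathbb R^N\times\mathbb R^2$ the squared norm $\sum c_i^2u_i^2+a^2+b^2$. With two further independent standard Gaussians, let
\[
w(A)=E\sup_{(u,a,b)\in A}\Big(\sum_i\xi_ic_iu_i+\xi'a+\xi''b\Big).
\]
This width is unchanged by convex hulls and is additive under sums of sets. By the Sudakov--Fernique inequality it is not increased by a $1$-Lipschitz map. Let $\Pi$ be the projection onto the closed convex cone $\calC=\{(u,a,b):-b\le u_i\le a\text{ for all }i\}$. It is $1$-Lipschitz and positively homogeneous, and it commutes with the isometry $R(u,a,b)=(-u,b,a)$.

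By separability it suffices to treat finitely many finite networks. Give each signed input the triple $(u,1,1)$, where $u$ is its vector of values. Propagate triples through the networks: take convex combinations componentwise, apply $R$ for a change of sign, and send $s=(u,a,b)$ to $s^+=(u_+,a,0)$ at a rectification. Let $S$ be the finite set of all triples that arise, together with their images under $R$. They lie in $\calC$ and have $a,b\in[0,1]$. Put
\[
\rho(u,a,b)=3-a-b,\qquad K=\conv\{s/\rho(s):s\in S\}.
\]
Since $\rho$ is affine and positive on $S$, the map $s\mapsto s/\rho(s)$ takes a convex combination of triples to a convex combination of their images. Let $D$ consist of the input triples and the points $(0,-\lambda,0)$ and $(0,0,-\lambda)$ for $0\le\lambda\le2$. We claim that for small $\epsilon>0$,
\begin{equation}\label{eq:fixed}
K\subset\conv\Pi\big((1-\epsilon)K+\epsilon D\big).
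\end{equation}

The right side is convex and invariant under $R$. By induction along the networks, it is enough to check the inputs and the rectifications with $b>0$, since a rectification with $b=0$ changes nothing. An input triple has $\rho=1$ and lies in $K\cap D\cap\calC$, so it belongs to the right side.

For a rectification with $b>0$, write $u=u_+-u_-$ and $\nu=\sum c_i^2(u_i)_-\in[0,b]$. The vector $y=(u_-,0,\nu)$ is orthogonal to $s^+$. Its inner product with any $(u',a',b')\in\calC$ is $\sum c_i^2(u_i)_-(u_i'+b')\ge0$. Hence $\Pi(s^+-\tau y)=s^+$ for all $\tau\ge0$. Take $\tau=\epsilon\rho(s^+)/b$. For small $\epsilon$ this is at most $1$ at each of the finitely many units. The point $s_\tau=(1-\tau)s^++\tau s$ has $\rho(s_\tau)=(1-\epsilon)\rho(s^+)$, and
\[
\frac{s^+-\tau y}{\rho(s^+)}=(1-\epsilon)\frac{s_\tau}{\rho(s_\tau)}+\epsilon\,(0,0,-1-\nu/b)\ \in\ (1-\epsilon)K+\epsilon D .
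\]
Applying $\Pi$ proves \eqref{eq:fixed}.

It follows that $w(K)\le(1-\epsilon)w(K)+\epsilon w(D)$, so
\[
w(K)\le w(D)\le\sqrt{2\log(2d)}+E(\xi'+\xi'')_++4E(\xi')_+\le\sqrt{2\log(2d)}+2.2 .
\]
The first components of the points of $K$ form a symmetric convex set of width at most $w(K)$. As $\rho\le3$, this set contains one third of each network output. The Gaussian average is thus at most $3(\sqrt{2\log(2d)}+2.2)$. By Jensen's inequality the Rademacher average is at most $\sqrt{\pi/2}$ times the Gaussian one. Both are less than $16\sqrt{\log(2d)}$.
\end{proof}

\section{Metric entropy}\label{sec:entropy}

Fix a probability measure $\mu$ on the inputs and integers $j,l\ge0$. Put $q=2^{-l}$ and $\delta=2^{-12}$. For $g\in\calG$ consider the nested level sets
\[
U_g=\{g>2^{-j}\}\ \subset\ W_g=\{g>2^{-j-1}\}.
\]
Call $g$ \emph{$(j,l)$-regular} if $\mu(U_g)\ge q$ and $\mu(W_g)\le64q$.

\begin{lemma}[Entropy of level sets]\label{lem:entropy}
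There are a universal constant $C_0\ge2^{16}$ and a family $\calT_{j,l}(\mu)$ of at most $e^{H_{j,l}}$ sets, where
\[
H_{j,l}=C_0\,4^j(l+1)\log(2d),
\]
with the following properties. Every $T$ in the family has $\mu(T)\ge q$. For every $(j,l)$-regular $g$, some $T$ in the family has $\mu(T\setminus W_g)\le\delta q$.
\end{lemma}

The proof combines Dudley's sampling argument \cite{Dudley}, the separating trees of Mendelson and Vershynin \cite{MV}, and Pajor's count of shattered sets \cite{Pajor}, which is applied to partially defined concepts in \cite{AHHM}. General bounds for sup norm entropy \cite{RV} carry more than one logarithm. Regularity keeps the set $W_g\setminus U_g$ comparable in size to $U_g$, and this is what leaves the single factor $l+1$.

\begin{proof}
Choose regular functions $g_1,g_2,\ldots$ successively, subject to $\mu(U_a\setminus W_b)>\delta q$ for all $a<b$, where $U_a=U_{g_a}$ and $W_b=W_{g_b}$. If no further choice is possible, the sets $U_a$ have the required properties. It remains to bound the length $N\ge2$ of such a sequence.

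Draw $s=\lceil24\log(2N)/(\delta q)\rceil$ independent points from $\mu$. By Chernoff's inequalities and a union bound, with positive probability each $U_a\setminus W_b$ with $a<b$ receives at least $\delta qs/2$ points, and each $W_a$ receives at most $128qs$. Fix such points $x^1,\ldots,x^s$.

Let $I\subset\{1,\ldots,N\}$ have at least two elements. Let $u_i$ and $w_i$ be the fractions of $a\in I$ with $x^i\in U_a$ and with $x^i\in W_a$. Counting pairs gives
\[
\sum_iu_i(1-w_i)\ge\frac1{|I|^2}\binom{|I|}2\frac{\delta qs}2\ge\frac{\delta qs}8,\qquad\sum_iw_i\le128qs .
\]
So some $i$ has $u_i(1-w_i)\ge2^{-22}w_i>0$. Since $u_i\le w_i$, we get $u_i\ge2^{-22}w_i$ and $1-w_i\ge2^{-22}$. With $\theta=1/23$ this implies
\begin{equation}\label{eq:split}
u_i^\theta+(1-w_i)^\theta\ge1 .
\end{equation}
Indeed, if $w_i\ge1/2$, both terms are at least $1/2$. If $w_i<1/2$, the first is at least $\frac12(2w_i)^\theta\ge w_i$ and the second is at least $1-w_i$.

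Say that $I$ shatters $S\subset\{1,\ldots,s\}$ if for each $S'\subset S$ some $a\in I$ has $x^k\in U_a$ for $k\in S'$ and $x^k\notin W_a$ for $k\in S\setminus S'$. Let $\operatorname{sh}(I)$ be the number of shattered sets, the empty set included. For the index $i$ just found, put $I_1=\{a\in I:x^i\in U_a\}$ and $I_0=\{a\in I:x^i\notin W_a\}$. These are nonempty and disjoint, and neither shatters a set containing $i$. A set $S$ shattered by either is shattered by $I$. If $S$ is shattered by both, then $I$ also shatters $S\cup\{i\}$. Thus $\operatorname{sh}(I)\ge\operatorname{sh}(I_0)+\operatorname{sh}(I_1)$, and induction with \eqref{eq:split} gives $\operatorname{sh}(I)\ge|I|^\theta$.

If $S$ is shattered, then for any signs $\xi_k$ some $g\in\calG$ has $\sum_{k\in S}\xi_k(g(x^k)-\frac34 2^{-j})\ge2^{-j-2}|S|$. Averaging over the signs and using Lemma \ref{lem:complexity} gives $|S|\le v=2^{12}4^j\log(2d)$. Therefore
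\[
N^\theta\le\sum_{k\le v}\binom sk\le\big(e(1+s/v)\big)^v .
\]
For $y=\log(2N)/v$ this gives $\theta(y-1)\le1+\log(2+24\cdot2^ly/\delta)$. Hence $y\le C(l+1)$.
\end{proof}

We measure probabilities through the increasing functions
\[
\Phi(\pi)=\frac{\pi}{\log(e/\pi)},\qquad\Psi(\kappa)=\kappa\log\frac e\kappa\qquad(0<\pi,\kappa\le1),
\]
with $\Phi(0)=\Psi(0)=0$ and $\Psi(\kappa)=1$ for $\kappa\ge1$. Since $\log(e/\lambda)\le1/\lambda$,
\begin{equation}\label{eq:Phi}
\lambda^2\Phi(\pi)\le\Phi(\lambda\pi)\le\lambda\Phi(\pi)\qquad(0<\lambda\le1).
\end{equation}
For $\lambda\ge1$ we have $\Psi(\lambda\kappa)\le\lambda\Psi(\kappa)$ by concavity. Considering $\pi\le\kappa$ and $\pi>\kappa$ separately also gives
\begin{equation}\label{eq:invert}
\Phi(\pi)\le\lambda\kappa\quad\Longrightarrow\quad\pi\le\lambda\Psi(\kappa)\qquad(\lambda\ge1).
\end{equation}

Regular levels are found as follows. For $g\in\calG$ let $\pi_j=\mu\{|g|>2^{-j}\}$, and suppose that $\pi_j>0$ and $\Phi(\pi_{j+1})\le16\Phi(\pi_j)$. Then $\pi_{j+1}\le16\pi_j$ by \eqref{eq:Phi}. Choose $l$ with $q=2^{-l}\in(\pi_j/4,\pi_j/2]$. It follows that
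\begin{equation}\label{eq:regular}
g\text{ or }-g\text{ is }(j,l)\text{-regular},\qquad\text{and}\qquad\Phi(\pi_j)\le16\Phi(q)\le\frac{32q}{l+1}.
\end{equation}

Given the inputs, define a seminorm on $\mathbb R^n$ by
\[
\|y\|_*=\sup_{j,l\ge0}\ \max_{T\in\calT_{j,l}(P_n)}\frac{\big|\sum_{i:X_i\in T}y_i\big|}{\sqrt{nP_n(T)H_{j,l}}}.
\]
Only the traces of the sets on the sample matter, so we may take the first admissible family in a fixed enumeration. The seminorm of a function is that of its vector of values at the inputs.

\begin{lemma}\label{lem:interp}
For every $g\in\calG$ and $j\ge0$,
\[
\Phi\big(P_n\{|g|>2^{-j}\}\big)\le C\,16^j\,\|g\|_*^2\,\frac{\log(2d)}n .
\]
\end{lemma}

\begin{proof}
Take $\mu=P_n$. It suffices to treat a $j$ that maximizes $16^{-j}\Phi(\pi_j)$, and we may assume $\pi_j>0$. Then \eqref{eq:regular} applies. After a change of sign there is $T\in\calT_{j,l}(\mu)$ with $\mu(T)\ge q$ and $\mu(T\setminus W_g)\le\delta q\le\delta\pi_j$.

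Maximality also controls the higher levels. For $0\le s\le j$ we have $\Phi(\pi_{j-s})\le16^{-s}\Phi(\pi_j)$, so $\pi_{j-s}\le4^{-s}\pi_j$ by \eqref{eq:Phi}. Integrating over the levels of $|g|\le1$,
\[
\int_{T\setminus W_g}|g|\,d\mu\le2^{-j}\pi_j\Big(\delta+\sum_{s\ge0}2^s\min(\delta,4^{-s})\Big)=\frac3{64}2^{-j}\pi_j\le\frac3{16}2^{-j}\mu(T).
\]
On the rest of $T$ we have $g>2^{-j-1}$. Hence
\[
\int_Tg\,d\mu\ge\Big(\frac{1-\delta}2-\frac3{16}\Big)2^{-j}\mu(T)\ge2^{-j-2}\mu(T).
\]
The left side is at most $\|g\|_*\sqrt{\mu(T)H_{j,l}/n}$. So $q\le\mu(T)\le16\cdot4^jH_{j,l}\|g\|_*^2/n$, and the second part of \eqref{eq:regular} finishes the proof.
\end{proof}

\section{Statistical Risk}\label{sec:risk}

Let $\hat f$ minimize $\|Y-f\|_*$ over $f\in\calF_{L,V,B}$. A minimizer exists by compactness, and we take a measurable selection. It uses no knowledge of $P$ or $\sigma$. For $t>0$ write
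\[
\kappa_1(t)=\frac{\sigma^2V^2\log(2d)}{n\,t^4},\qquad\kappa_2(t)=\frac{V^2\log(2d)}{n\,t^2}.
\]

\begin{theorem}\label{thm:main}
Let $2\le L\le\infty$ and $f^*\in\calF_{L,V,B}$, and let $P$ be any design. For each $z\ge1$, with probability at least $1-(2d)^{-z}$,
\begin{equation}\label{eq:main}
P\{|\hat f-f^*|>t\}\le Cz\,\Psi\big(\kappa_1(t)+\kappa_2(t)\big)\qquad\text{for all }t>0 .
\end{equation}
\end{theorem}

\begin{remark}
Only $t\le2B$ matters, and there $\kappa_1(t)+\kappa_2(t)\le4(r/t)^4$. This gives \eqref{eq:intro}.
\end{remark}

\begin{remark}
A fixed $1$-Lipschitz output activation, as allowed in \cite{BK}, is also covered. Replace $\calG$ by the set of functions $(f-f')/(2V)$ with $f,f'$ in the class. This set is symmetric and bounded by $1$, and by contraction it satisfies the bound of Lemma \ref{lem:complexity}. The upper bounds use nothing else about $\calG$.
\end{remark}

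\begin{proof}[Proof of Theorem \ref{thm:main}]
Since $4^j(l+1)\ge1+j+l$ and $C_0\ge2^{16}$, we have $\sum_{j,l}2e^{-zH_{j,l}}\le\frac12(2d)^{-z}$. Given the inputs, the sub-Gaussian tail bound and a union bound therefore give
\begin{equation}\label{eq:noise}
\mathbb P\big\{\|\varepsilon\|_*>\sigma\sqrt{2(1+z)}\big\}\le\sum_{j,l}e^{H_{j,l}}\,2e^{-(1+z)H_{j,l}}\le\tfrac12(2d)^{-z}.
\end{equation}

To pass from $P_n$ to $P$ we use the families $\calT_{j,l}(P)$, which are not random. Call $T\in\calT_{j,l}(P)$ \emph{well sampled} if every $g\in\calG$ with $P(T\setminus W_g)\le\delta q$ satisfies $P_n\{g>2^{-j-2}\}\ge q/4$. Suppose that
\begin{equation}\label{eq:large}
nq\ge16(1+z)H_{j,l}.
\end{equation}
The number $N$ of inputs in $T$ is at least $nq/2$, except with probability $e^{-nq/8}$. Condition on such an $N$. These inputs are then i.i.d.\ from $P(\cdot\mid T)$. Let $\psi(u)=\min\{1,(2^{j+2}u-1)_+\}$, and let $\Delta$ be the supremum over $g\in\calG$ of the mean of $\psi(g)$ under $P(\cdot\mid T)$ minus its average over these $N$ inputs. Symmetrization, contraction and Lemma \ref{lem:complexity} give
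\[
E[\Delta\mid N]\le2\cdot2^{j+2}\cdot16\sqrt{\log(2d)/N}\le32/\sqrt{C_0}\le1/8 .
\]
By bounded differences, $\Delta\le3/8$ except with probability $e^{-N/8}$. If $P(T\setminus W_g)\le\delta q$, the average of $\psi(g)$ is then at least $1-\delta-3/8\ge1/2$, so at least $N/2$ inputs have $g>2^{-j-2}$. Thus $T$ fails to be well sampled with probability at most $2e^{-nq/16}\le2e^{-(1+z)H_{j,l}}$. Summing as in \eqref{eq:noise}, all sets whose indices satisfy \eqref{eq:large} are well sampled, except with probability $\frac12(2d)^{-z}$.

Work outside the two exceptional events, and put $g=(\hat f-f^*)/(2V)\in\calG$. Since $\|Y-\hat f\|_*\le\|\varepsilon\|_*$, we have $\|g\|_*\le\|\varepsilon\|_*/V$. Lemma \ref{lem:interp} yields
\begin{equation}\label{eq:insample}
\Phi\big(P_n\{|g|>2^{-j}\}\big)\le Ca16^j\quad(j\ge0),\qquad a=\frac{z\sigma^2\log(2d)}{nV^2}.
\end{equation}
Let $b=z\log(2d)/n$ and $\pi_j=P\{|g|>2^{-j}\}$. Choose $j$ to maximize $\Phi(\pi_j)/(a16^j+b4^j)$. We may assume $\pi_j>0$. Then \eqref{eq:regular} applies with $\mu=P$, and after a change of sign some $T\in\calT_{j,l}(P)$ has $P(T\setminus W_g)\le\delta q$.

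If \eqref{eq:large} fails, \eqref{eq:regular} gives $\Phi(\pi_j)\le Cb4^j$. If it holds, $T$ is well sampled, so $P_n\{|g|>2^{-j-2}\}\ge q/4\ge\pi_j/16$. Then \eqref{eq:Phi} and \eqref{eq:insample} give $\Phi(\pi_j)\le Ca16^j$. By the choice of $j$,
\[
\Phi(\pi_i)\le C(a16^i+b4^i)\qquad\text{for all }i\ge0 .
\]
For $t<2V$, take $i$ with $t/(4V)<2^{-i}\le t/(2V)$. We obtain $\Phi(P\{|\hat f-f^*|>t\})\le Cz(\kappa_1(t)+\kappa_2(t))$, and \eqref{eq:invert} gives \eqref{eq:main}. For $t\ge2V$ the set is empty.
\end{proof}

\begin{corollary}[Moments and subpopulations]\label{cor:risk}
In the setting of Theorem \ref{thm:main},
\begin{equation}\label{eq:Lp}
E\|\hat f-f^*\|_p^p\le C_p\bigg(V(\sigma+B)\sqrt{\frac{\log(2d)}n}\bigg)^{p/2}\qquad(2\le p<4).
\end{equation}
If $r\le B$, the left side is at most $Cr^4\log^2(eB/r)$ for $p=4$, and at most $C_pB^{p-4}r^4\log(eB/r)$ for $p>4$. Moreover, with probability at least $1-(2d)^{-z}$, every Borel set $S$ with $P(S)>0$ satisfies
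\begin{equation}\label{eq:sub}
\frac1{P(S)}\int_S(\hat f-f^*)^2dP\le Cz\,V(\sigma+B)\sqrt{\frac{\log(2d)\log(e/P(S))}{nP(S)}} .
\end{equation}
\end{corollary}

\begin{proof}
Integrating \eqref{eq:main} over $z$ gives $E\,P\{|\hat f-f^*|>t\}\le C\Psi(r^4/t^4)$. Multiply by $pt^{p-1}$ and integrate over $(0,2B)$ to obtain the moment bounds. For \eqref{eq:sub}, let $\alpha=P(S)$ and $s^4=r^4\log(e/\alpha)/\alpha$. On the event \eqref{eq:main}, the left side is at most
\[
s^2+\frac{Cz}\alpha\int_s^\infty2t\,\Psi(r^4/t^4)\,dt=s^2+\frac{Cz\,r^4}{\alpha s^2}\Big(3+4\log\frac sr\Big)\le(1+5Cz)s^2 .\qedhere
\]
\end{proof}

The logarithm attached to $\kappa_2$ in \eqref{eq:main} matters only when $t$ is larger than $\sigma$. A vote of three estimators removes it. This device, and its analysis through the pointwise probability of error, come from \cite{AHLZ} for classification; see \cite{HLZ} for noiseless regression.

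\begin{theorem}\label{thm:median}
In the setting of Theorem \ref{thm:main}, let $n\ge3$, and let $\tilde f$ be the pointwise median of the estimators $\hat f$ computed from three disjoint subsamples of size $N=\lfloor n/3\rfloor$. For all $t>0$,
\[
E\,P\{|\tilde f-f^*|>t\}\le C\big(\Psi(\kappa_1(t))+\kappa_2(t)\big).
\]
\end{theorem}

\begin{proof}
Let $h$ be the error of the first estimator and $P_N$ the empirical distribution of its inputs. Put $\psi(u)=\min\{1,(2|u|/t-1)_+\}$ and $\omega(x)=E\psi(h(x))$. If the median errs by more than $t$ at $x$, so do two of the three estimators. By independence, the quantity to be bounded is at most $3\|\omega\|_2^2$. The function $\omega$ is not random and takes values in $[0,1]$. Symmetrization, contraction and Lemma \ref{lem:complexity} with weights $\omega(X_i)$ give
\[
\|\omega\|_2^2=E\int\omega\,\psi(h)\,dP\le E\,P_N\{|h|>t/2\}+C\sqrt{\kappa_2(t)}\,\|\omega\|_2 .
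\]
By \eqref{eq:noise}, \eqref{eq:insample} and \eqref{eq:invert}, the first term on the right is at most $C\Psi(\kappa_1(t))$. Now solve the quadratic inequality.
\end{proof}

\subsection{Lower bounds}

In this subsection the noise is $N(0,\sigma^2)$ and independent of the inputs, with $\sigma=0$ allowed. We take $0<B\le V$, since a larger $B$ imposes no constraint.

\begin{theorem}\label{thm:lower}
For each integer $J\ge1$ there is $c_J>0$ with the following property. Let $d\ge2$, $\log n\le d^J$, $L\ge J+6$ and $0<t\le c_JB$. There is a design $P$ such that for any estimator $\bar f$, even one that knows $P$, some $f^*\in\calF_{L,V,B}$ has
\[
P\{|\bar f-f^*|\ge t\}\ge c_J\min\{1,\kappa_1(t)+\kappa_2(t)\}
\]
with probability at least $1/7$. If $n\le d^J$, the same holds with $\Psi(\kappa_1(t))$ in place of $\kappa_1(t)$.
\end{theorem}

\begin{remark}
For $n\le d^J$ this matches Theorem \ref{thm:median}. Now let $\sigma\ge B$ and $r\le B$, so that $\kappa_1(t)$ is of order $(r/t)^4$. Taking $t=c_Jr$ shows that \eqref{eq:Lp} is optimal whenever $\log n\le d^J$. For $n\le d^J$, taking $t=c_JB$ bounds the $p$th moment below by a multiple of $B^{p-4}r^4\log(eB/r)$. So Corollary \ref{cor:risk} is optimal for $p>4$, and no estimator satisfies \eqref{eq:Lp} at $p=4$. Taking $S=\{|\bar f-f^*|\ge t\}$ shows that the logarithm of $P(S)$ in \eqref{eq:sub} is needed.
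\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $m=\min\{2n,\lfloor c'V^2(\log d)/t^2\rfloor\}$ and $v=C_J(1+2\sqrt{m/\log d})$, with $C_J\ge2$ from Lemma \ref{lem:free}. Choose $c'$ and then $c_J$ so small, depending on $J$, that $m\ge1$, $50vt\le V$ and $2t\le B$. Take a $(J+4,v)$-free set $A=\{a_0,\ldots,a_m\}$.

Give $a_1,\ldots,a_m$ probability $\pi=\min\{1/m,\max(1,\sigma^2/(2t^2))/(2n)\}$ each, and give the remainder to $a_0$. Let $f^*(a_0)=0$, and let the values $f^*(a_i)=\pm t$ have independent uniform signs. By (a), each such function extends to a member of $\calF_{L,V,B}$. Given all the other signs, the two laws of the data differ in total variation by at most
\[
\min\big\{n\pi,\ \sqrt{n\pi t^2/\sigma^2}\big\}\le1/2 .
\]
The first term bounds the chance that $a_i$ is sampled, and the second is Pinsker's inequality. So $\bar f$ errs by at least $t$ at $a_i$ with probability at least $1/4$. The fraction of indices $i$ at which it does so lies in $[0,1]$ and has mean at least $1/4$. It is therefore at least $1/8$ with probability at least $1/7$. This holds on average over $f^*$, and hence for some $f^*$. Since $m\pi\ge c_J\min\{1,\kappa_1+\kappa_2\}$, the first claim follows.

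Now let $n\le d^J$. The same design proves the second claim in three cases. If $m=2n$, then $m\pi=1$. If $\kappa_1\le1/n$, then $\Psi(\kappa_1)\le\log(en)/n\le C_J\kappa_2$. If $\kappa_1>1/n$ and $\min(d/2,\kappa_1^{-1/2})<16$, then $\Psi(\kappa_1)\le C_J\kappa_1$.

In the remaining case let $K=2^k\ge16$ be the largest power of two not exceeding $\min(d/2,\kappa_1^{-1/2})$. Then $\log K\ge c_J\log(e/\kappa_1)$. Lemma \ref{lem:free} allows $A$ to be chosen within $\lceil d/2\rceil$ coordinates. Use $K$ further coordinates for the characters of $\mathbb F_2^k$, which embeds $A\times\mathbb F_2^k$. For independent uniform $z_1,\ldots,z_m\in\mathbb F_2^k$, set $f^*(a_0,z)=0$ and
\[
f^*(a_i,z)=2t\,1\{z=z_i\}=\frac{2t}K\sum_\chi\chi(z_i)\chi(z).
\]
For each $\chi$, the function equal to $\chi(z_i)$ at $a_i$ and to $0$ at $a_0$ extends to $\calF_{J+4,v}$. By (b), convexity and (a), $f^*$ extends to a member of $\calF_{J+6,50vt}$ that is bounded by $2t$.

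Give each point $(a_i,z)$ with $i\ge1$ probability $\pi=\min\{1/(mK),\sigma^2(\log K)/(8nt^2)\}$, and give the remainder to $(a_0,0)$. Condition on all the locations except $z_i$. Each possible law of the data has Kullback divergence $2n\pi t^2/\sigma^2\le\frac14\log K$ from the law with $f^*(a_i,\cdot)=0$. By Fano's inequality, any guess of $z_i$ is wrong with probability at least $1/2$. An estimate with error less than $t$ at all $K$ points $(a_i,z)$ would identify $z_i$. As before, $P\{|\bar f-f^*|\ge t\}\ge m\pi/8$ with probability at least $1/7$. Finally, $1/K\ge K\kappa_1$ gives $m\pi\ge c_J\kappa_1\log K\ge c_J\Psi(\kappa_1)$. Take the better of the two designs.
\end{proof}

The change of estimator is necessary. Least squares can spend its variation on fitting noise and neglect a rare set on which the target is large.

\begin{proposition}\label{prop:ls}
Let $V=B=\sigma=1$, $L\ge5$, $d\ge3$, $\log n\le d$ and $\log d\le n$. There are a design and a target such that, with probability at least $1/144$, every least squares estimator $\hat f_{LS}$ over $\calF_{L,1,1}$ satisfies
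\[
P\{|\hat f_{LS}-f^*|>c\}\ge c\sqrt{(\log d)/n}.
\]
In particular, least squares does not satisfy \eqref{eq:Lp} for any $p>2$.
\end{proposition}

\begin{proof}
Let $m=\lceil\sqrt{n\log d}\,\rceil\le n$ and $f^*(x)=(x_2)_+$. Apply Lemma \ref{lem:free} with $J=1$ to the coordinates other than $x_2$. For a small constant $c_1\le1/9$ and $t=c_1\sqrt{m/n}$, it gives a set $A$ of $m$ points with $x_2=0$ on which $\calF_{L,1}=\calF_{L,1,1}$ realizes all values $\pm t$. Take a point $x^0\notin A$ with $x_2=0$, and let $x^1$ be the same point with $x_2=1$. Give $x^0$ and $x^1$ probability $\eta m/n$ each, where the constant $\eta\le1/4$ is chosen below. Spread the remainder uniformly on $A$.

Let $S_a=\sum_{i:X_i=a}\varepsilon_i$ and $M=n^{-1}\sum_{a\in A}|S_a|$. We have $ES_a^2=\lambda$ with $n/(2m)\le\lambda\le n/m$, and $ES_a^4\le3(\lambda^2+\lambda)\le9\lambda^2$. By H\"older's inequality, $EM\ge\frac13\sqrt{m/(2n)}$ and $EM^2\le m/n$. The Paley--Zygmund inequality gives $\mathbb P\{M\ge t\}\ge1/72$.

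Each $f\in\calF_{L,1}$ has a number $\beta\in[0,1]$, the weight of its paths from $x_2$, such that $|f(x^1)-f(x^0)|\le\beta$ and $f$ agrees on $\{x_2=0\}$ with a member of $\calF_{L,1-\beta}$. This follows by induction over the layers and passes to limits by compactness. Suppose that $\hat f_{LS}$ is within $\eta$ of $f^*$ at both $x^0$ and $x^1$. Then $\beta\ge1-2\eta$. Comparing its residual sum of squares with that of a network equal to $t\operatorname{sign}(S_a)$ on $A$ gives
\[
2tM-t^2\le\frac{4\eta}n\sup_{g\in\calG}\sum_{i:X_i\in A}\varepsilon_ig(X_i)+\frac1n\sum_{i:X_i\notin A}(|Y_i|+1)^2 .
\]
The right side is nonnegative, and by Lemma \ref{lem:complexity} its mean is at most $C\eta m/n$. For small enough $\eta$, it reaches $t^2$ with probability at most $1/144$. The left side is at least $t^2$ with probability at least $1/72$. So with probability at least $1/144$, the error exceeds $\eta$ at $x^0$ or at $x^1$.
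\end{proof}

\subsection{Adaptive estimation}

The seminorm $\|\cdot\|_*$ involves none of $L$, $V$ and $B$, so the roles of criterion and constraint can be exchanged. Let $V(f)=\inf\{V:f\in\calF_{\infty,V}\}$. Given $\sigma$ and $z\ge1$, define $\hat f_{ad}$ to
\[
\text{minimize } V(f)\quad\text{subject to}\quad\|Y-f\|_*\le\sigma\sqrt{2(1+z)},
\]
with $\hat f_{ad}=0$ if no function of finite variation is feasible.

\begin{corollary}
Let $0<V(f^*)<\infty$. With probability at least $1-(2d)^{-z}$, the estimator $\hat f_{ad}$ satisfies \eqref{eq:main} and \eqref{eq:sub} with $V=B=V(f^*)$.
\end{corollary}

\begin{proof}
Outside the event in \eqref{eq:noise}, the target is feasible. Then $V(\hat f_{ad})\le V(f^*)$ and $\|\hat f_{ad}-f^*\|_*\le2\sigma\sqrt{2(1+z)}$. These are the only properties of the estimator used in the proofs of \eqref{eq:main} and \eqref{eq:sub}.
\end{proof}

\end{document}
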